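\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\A{\mathfrak{A}}
\def\CE{\mathfrak{C}_E}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\def\N{\mathbb{N}}
\newcommand{\Tr}{\mathrm{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Finite families of Schur concave functions and the limits of partial majorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $m$-partial majorization compares two quantum states by $m$ particular Schur concave
functions. We find how much can be gained, in the worst case, by using $m$ arbitrary ones.
For states of an infinite-dimensional system at trace distance at most $\varepsilon$, the best
$m$ functions guarantee majorization with the error exactly $\min\{\varepsilon,1/(m+1)\}$.
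The lower bound needs no regularity of the functions and rests on Ramsey's theorem.

The same method shows that the best fidelity of LOCC conversion of bipartite pure states of
unrestricted Schmidt rank which $m$ monotones can guarantee is exactly $\cos^2\frac{\pi}{m+2}$.

For states of rank at most $d$, with no condition on the distance, the optimal error is
asymptotic to $\frac{1}{m+1}\tanh\frac{\ln(d/m)}{2(m+1)}$ as $d/m\to+\infty$, uniformly in $m$.
For oscillator states with mean number of quanta at most $E$ and $m\geq\max\{2,3E\}$ it has
the order $E/m^3$, whereas the error of the $m$-partial majorization has the order $E/m$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $L_\rho(k)$ be the sum of the $k$ largest eigenvalues of a quantum state $\rho$. The
majorization relation $\rho\succ\sigma$ is the system of inequalities
\begin{equation}\label{maj}
L_\rho(k)\geq L_\sigma(k),\qquad k=1,2,\ldots,
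\end{equation}
and a function $f$ is \emph{Schur concave} if this system implies $f(\rho)\leq f(\sigma)$.

Keeping only the first $m$ inequalities in (\ref{maj}) gives the \emph{$m$-partial
majorization} introduced by Shirokov \cite{Sh25}. He proved in \cite{Sh26} that these
inequalities and the condition $\frac12\|\rho-\sigma\|_1\leq\varepsilon$ imply
$f(\sigma)\geq f(\rho_{m,\varepsilon})$ for \emph{every} Schur concave $f$, where
$\rho_{m,\varepsilon}$ is an explicit state tending to $\rho$ as
$\min\{\varepsilon,1/m\}\to0$. Thus $m$ comparisons give approximate control of all Schur
concave functions at once. We ask how good a theorem of this kind can be if the $m$
comparisons may be chosen freely.

Call a family $\F=(f_1,\ldots,f_m)$ of Schur concave functions an \emph{$m$-test}, and write
$$
\rho\succ_\F\sigma\quad\textrm{ if }\quad f_j(\rho)\leq f_j(\sigma)\ \textrm{ for }\ j=1,\ldots,m.
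$$
Schur concavity says precisely that the test never rejects a pair with $\rho\succ\sigma$.
Nothing else is assumed: the functions may be discontinuous and may take infinite values.
Any $m$ Renyi entropies form an $m$-test. The $m$-partial majorization is the test $\K_m$
consisting of the functions $\rho\mapsto -L_\rho(k)$, $k=1,\ldots,m$.

We measure the failure of (\ref{maj}) by the \emph{defect}
$$
\Delta(\rho,\sigma)\doteq\sup_{k\geq0}\,\bigl(L_\sigma(k)-L_\rho(k)\bigr).
$$
It equals the supremum of $f(\rho)-f(\sigma)$ over the Schur concave functions that are
$1$-Lipschitz for the trace distance (see Section 2). The worst-case error of a test on a set
of states $\A$, and the optimal error of $m$-tests, are
\begin{gather*}
D(\F,\A,\varepsilon)\doteq\sup\left\{\Delta(\rho,\sigma)\,\left|\,\rho,\sigma\in\A,\
\rho\succ_\F\sigma,\ \tfrac12\|\rho-\sigma\|_1\leq\varepsilon\right.\right\},\\
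D_m(\A,\varepsilon)\doteq\inf\left\{D(\F,\A,\varepsilon)\,|\,\F\textrm{ is an $m$-test}\right\}.
\end{gather*}
We drop $\varepsilon$ from the notation when $\varepsilon=1$.

The closest earlier works, apart from \cite{Sh25,Sh26}, concern \emph{exact} descriptions of
an order by monotones. Gour \cite{Gour} and Datta, Ganardi, Kondra and Streltsov \cite{DGKS}
showed that finitely many monotones satisfying natural regularity conditions cannot describe
mixed state conversions in entanglement theory and in a wide class of resource theories.
Hack, Braun and Gottwald \cite{HBG} showed that finitely many \emph{strict} monotones cannot
describe majorization on three or more outcomes. These results do not quantify the error of a
finite family. Approximate majorization is studied in \cite{HD,HOS,VJN}, where the spectra are
known completely. To our knowledge, the quantities $D_m$ have not been determined before.

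In Section 3 we show that on a suitable family of states every Schur concave function is
governed by a single quantile of the spectrum.

In Section 4 we deduce that, on the set $\S(\H)$ of all states of an infinite-dimensional system,
$$
D_m(\S(\H),\varepsilon)=\min\left\{\varepsilon,\frac1{m+1}\right\},
\qquad\textrm{while}\qquad D(\K_m,\S(\H),\varepsilon)=\varepsilon .
$$
The upper bound on $D_m$ is elementary. The substance of the result is the lower bound.

In Section 5 we solve the same problem for the fidelity of LOCC conversion of pure states of
unrestricted Schmidt rank. The answer is $\cos^2\frac{\pi}{m+2}$.

In Section 6 we take $\varepsilon=1$ and consider the two constraints used in \cite{Sh25}. For
states of rank at most $d$ we find $D_m$ up to a factor tending to $1$ as $d/m\to+\infty$. For
oscillator states with mean number of quanta at most $E$ we find it up to an absolute constant
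factor, provided that $m\geq\max\{2,3E\}$.

Section 7 contains the classical versions, and Section 8 discusses the scope of the results.

\section{Preliminaries}

Let $\H$ be a separable infinite-dimensional Hilbert space and $\S(\H)$ the set of density
operators on it. The eigenvalues of a state $\rho$ are denoted by $p_1\geq p_2\geq\ldots$, and
$L_\rho(0)=0$. By Ky Fan's principle \cite{Bhatia}, $L_\rho(k)$ is the maximum of
$\Tr\,\Pi\rho$ over the projectors $\Pi$ of rank $k$. Hence
\begin{equation}\label{lip}
|L_\rho(k)-L_\sigma(k)|\leq\tfrac12\|\rho-\sigma\|_1\qquad\textrm{and}\qquad
\Delta(\rho,\sigma)\leq\tfrac12\|\rho-\sigma\|_1 .
\end{equation}

For $\delta\in[0,1]$ let $\rho_{0,\delta}$ be the state obtained from $\rho$ by moving the
weight $\min\{\delta,1-p_1\}$ from the end of the spectrum to the largest eigenvalue
\cite{Sh26,HD,HOS}. It lies within trace distance $\delta$ of $\rho$, and
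$L_{\rho_{0,\delta}}(k)=\min\{1,L_\rho(k)+\delta\}$ for $k\geq1$. Therefore
\begin{equation}\label{mean}
\Delta(\rho,\sigma)\leq\delta\ \Leftrightarrow\ \rho_{0,\delta}\succ\sigma\
\Leftrightarrow\ f(\sigma)\geq f(\rho_{0,\delta})\textrm{ for all Schur concave }f.
\end{equation}
Relations (\ref{lip}) and (\ref{mean}) give the description of $\Delta$ by Lipschitz functions
stated in the Introduction.

For $y\in(0,1)$ the \emph{quantile}
$$
Q_y(\rho)\doteq\min\{k\in\N\,|\,L_\rho(k)\geq y\}
$$
is a Schur concave function. It is the number $\ell_{1-y}$ of \cite{Sh26}. Let
$0=y_0<y_1<\ldots<y_{m+1}=1$ and $\F=(Q_{y_1},\ldots,Q_{y_m})$. If $\rho\succ_\F\sigma$, then
\begin{equation}\label{quant}
L_\rho(k)<y_{j+1}\quad\Rightarrow\quad L_\sigma(k)\leq y_{j+1},\qquad j=0,\ldots,m.
\end{equation}
This is trivial for $j=m$. For $j<m$ it follows from
$k<Q_{y_{j+1}}(\rho)\leq Q_{y_{j+1}}(\sigma)$.

The fidelity $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$ satisfies the singular value
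inequality \cite[Ch.~IV]{Bhatia}
\begin{equation}\label{horn}
\sqrt{F(\rho,\tau)}\leq\sum_i\sqrt{p_i\tau_i},
\end{equation}
where $\tau_1\geq\tau_2\geq\ldots$ are the eigenvalues of $\tau$. We need it only for finite
rank states.

We also use \emph{Ramsey's theorem} \cite{Ramsey}: if the $n$-element subsets of $\N$ are
coloured in finitely many colours, then some infinite set has all its $n$-element subsets of
the same colour.\smallskip

\textbf{Note:} For finite sets $A,B\subset\N$ we write $A<B$ if each element of $A$ is less
than each element of $B$. Empty sets are ignored in chains of such inequalities. A test with
fewer than $m$ functions is made into an $m$-test by adding constants.

\section{Leading indices of Schur concave functions}

Fix mutually orthogonal projectors $\Pi_n$ of rank $2^n$, $n\in\N$, and a natural number $M$.
To an $M$-element set $a=\{a_1<\ldots<a_M\}\subset\N$ assign the state
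$$
\omega_a\doteq\frac1M\sum_{i=1}^M2^{-a_i}\,\Pi_{a_i}.
$$
These states have three simple properties. First, $L_{\omega_a}(k)$ is the maximum of
$\frac1M\sum_i\min\{1,2^{-a_i}r_i\}$ over nonnegative integers with $r_1+\ldots+r_M=k$. So
\begin{equation}\label{p1}
a_i\leq b_i\ \ \forall i\quad\Rightarrow\quad\omega_a\succ\omega_b .
\end{equation}
Second, by the triangle inequality,
\begin{equation}\label{p2}
\tfrac12\|\omega_a-\omega_b\|_1\leq\#\{i\,|\,a_i\neq b_i\}/M.
\end{equation}
Third, if $c_a(n)\doteq\#\{i\,|\,a_i\leq n\}$, then
\begin{equation}\label{p3}
\frac{c_a(n)}M\leq L_{\omega_a}(2^{n+1})\leq\frac{c_a(n)+1}M,\qquad n=0,1,2,\ldots
\end{equation}
Indeed, the blocks with $a_i\leq n$ have total rank less than $2^{n+1}$, and the remaining
eigenvalues do not exceed $2^{-n-1}/M$.

The lower bounds of Sections 4 and 5 come from the following fact.

\begin{proposition}\label{lead}
For any $m$-test $(f_1,\ldots,f_m)$ and any $M$ there are indices
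$\kappa_1,\ldots,\kappa_m\in\{1,\ldots,M\}$ and an infinite set $Z\subset\N$ such that
$$
a_{\kappa_j}<b_{\kappa_j}\quad\Rightarrow\quad f_j(\omega_a)\leq f_j(\omega_b)
$$
for all $j$ and all $M$-element sets $a,b\subset Z$.
\end{proposition}

We call $\kappa_j$ the \emph{leading index} of $f_j$. The proposition is a monotone variant of
the principle, going back to Leeb, that orderings of $M$-element sets become lexicographic on
a suitable subset (see \cite{NPRV}). We prove it directly.

\begin{proof}
Let $k\in\{1,\ldots,M\}$. Cut a $2M$-element subset of $\N$ into consecutive parts
$$
B_1<A_1<B_2<A_2\quad\textrm{ of sizes }\quad k-1,\ \ k,\ \ M-k+1,\ \ M-k .
$$
Call $(a,b)=(A_1\cup A_2,\,B_1\cup B_2)$ the \emph{$k$-pair} of this subset. Colour the subset
by the set of all $(j,k)$ such that $f_j(\omega_a)\leq f_j(\omega_b)$ for its $k$-pair.
Ramsey's theorem gives an infinite set $Y=\{y_1<y_2<\ldots\}$ on which the colour is constant.

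We claim that for each $j$ this colour contains some $(j,k)$. Choose subsets
$$
I_1<I_2<\ldots<I_M<J_0<J_1<\ldots<J_{M-1}
$$
of $Y$ with $|I_k|=k$ and $|J_k|=M-k$. Put $I_0=J_M=\emptyset$ and $e^k=I_k\cup J_k$. Since
$I_{k-1}<I_k<J_{k-1}<J_k$, the pair $(e^k,e^{k-1})$ is a $k$-pair. If the claim failed for
$j$, we would have
$$
f_j(\omega_{e^M})>f_j(\omega_{e^{M-1}})>\ldots>f_j(\omega_{e^0}).
$$
But $e^M=I_M<J_0=e^0$, so this contradicts (\ref{p1}) and the Schur concavity of $f_j$. Let
$\kappa_j$ be a value of $k$ given by the claim.

Put $Z=\{y_{(M+1)n}\,|\,n\in\N\}$. Let $a,b\subset Z$ be such that $a_k<b_k$, where
$k=\kappa_j$. Write $a_k=y_\nu$. Then $\nu>M$ and $b_k>y_{\nu+M}$. Let $(a',b')$ be the
$k$-pair with
$$
B_1=\{y_1,\ldots,y_{k-1}\},\quad A_1=\{y_\nu,\ldots,y_{\nu+k-1}\},\quad
B_2=\{y_{\nu+k},\ldots,y_{\nu+M}\}
$$
and with $A_2$ consisting of $M-k$ elements of $Y$ greater than $\max\{a_M,y_{\nu+M}\}$. Then
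$a_i\leq a'_i$ and $b'_i\leq b_i$ for all $i$. By (\ref{p1}) and the choice of $\kappa_j$,
$$
f_j(\omega_a)\leq f_j(\omega_{a'})\leq f_j(\omega_{b'})\leq f_j(\omega_b).
$$
\end{proof}

So a pair of states is accepted as soon as $m$ blocks, of total weight $m/M$, are placed
correctly. We use this as follows.\smallskip

\textbf{The accepted pairs.} Let $\F$ be an $m$-test and $M>m$. Choose $k_1<\ldots<k_m$ in
$\{1,\ldots,M\}$ so that these numbers include all the leading indices, and put $k_0=0$,
$k_{m+1}=M+1$. The sets $\{k_j+1,\ldots,k_{j+1}-1\}$, $j=0,\ldots,m$, are called \emph{gaps}.
Mark some disjoint nonempty intervals of indices, each contained in a gap. Go through the
indices from left to right and select elements of $Z$, each greater than all those selected
before, by the rules:
\begin{itemize}
\item at an index $i=k_j$, select $a_i$ and then $b_i$;
\item at a marked interval $I$, select all $b_i$, $i\in I$, and then all $a_i$, $i\in I$;
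\item at any other index, select one element and use it as $a_i=b_i$.
\end{itemize}
Both sequences are increasing, and $\omega_a\succ_\F\omega_b$ by Proposition \ref{lead}.

\section{Main theorem}

\begin{theorem}\label{main}
For all $m\in\N$ and $\varepsilon\in[0,1]$,
\begin{equation}\label{main+}
D_m(\S(\H),\varepsilon)=\min\left\{\varepsilon,\frac1{m+1}\right\}.
\end{equation}
The infimum defining $D_m$ is attained, for all $\varepsilon$ simultaneously, by the test
consisting of the quantiles $Q_{j/(m+1)}$, $j=1,\ldots,m$. The lower bound remains valid if
only commuting states of finite rank are allowed.
\end{theorem}

\begin{remark}
Let $\delta$ be the r.h.s. of (\ref{main+}). By (\ref{mean}), the $m$ quantile inequalities and
the condition $\frac12\|\rho-\sigma\|_1\leq\varepsilon$ imply
$$
f(\rho)-f(\sigma)\leq f(\rho)-f(\rho_{0,\delta})
$$
for every Schur concave $f$ with finite $f(\rho)$. No $m$-test implies this, for all such
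$\rho$, $\sigma$ and $f$, with a smaller $\delta$. In particular, if $\varepsilon\leq1/(m+1)$,
then no $m$-test reduces the worst-case defect below the bound (\ref{lip}), which uses the
distance alone.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound follows from (\ref{lip}) and from (\ref{quant}) with $y_j=j/(m+1)$.

To prove the lower bound, let $\varepsilon>0$ and let $\F$ be any $m$-test. For large $M$ the
integer
$$
N\doteq\min\left\{\lfloor\varepsilon M\rfloor-m,\ \left\lfloor\frac{M-m}{m+1}\right\rfloor\right\}
$$
is positive. The $m+1$ gaps contain $M-m$ indices in total, so one of them contains an
interval $I=\{u+1,\ldots,u+N\}$. Mark only this interval, and let $\rho=\omega_a$,
$\sigma=\omega_b$ be the resulting accepted pair. By (\ref{p2}),
$$
\tfrac12\|\rho-\sigma\|_1\leq(N+m)/M\leq\varepsilon .
$$
For $n=b_{u+N}$ we have $c_b(n)=u+N$ and $c_a(n)=u$. So (\ref{p3}) gives
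$\Delta(\rho,\sigma)\geq(N-1)/M$. This tends to the r.h.s. of (\ref{main+}) as $M\to+\infty$.
\end{proof}

\begin{example}\label{ex}
Let $m<k<d$. Let $\sigma$ have $k$ eigenvalues equal to $1/k$. Let $\rho$ have $m$ eigenvalues
equal to $1/k$ and $d-m$ eigenvalues equal to $(1-m/k)/(d-m)$. Then $\rho\succ_{\K_m}\sigma$ and
$$
\Delta(\rho,\sigma)\geq1-L_\rho(k)=\left(1-\frac mk\right)\frac{d-k}{d-m}.
$$
For $k=\lceil\sqrt{md}\,\rceil$ this tends to $1$ as $d/m\to+\infty$. Take both states diagonal
in one basis with non-increasing entries, and replace $\sigma$ by
$(1-\varepsilon)\rho+\varepsilon\sigma$. The pair is still accepted, and the defect is
multiplied by $\varepsilon$. Hence $D(\K_m,\S(\H),\varepsilon)=\varepsilon$ for every $m$.
\end{example}

\section{Application to conversion of entangled states}

Let $\sigma$ and $\rho$ be the marginals of two bipartite pure states of finite Schmidt rank.
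By Nielsen's theorem \cite{Nielsen}, the first pure state can be converted into the second by
local operations and classical communication (LOCC) if and only if $\rho\succ\sigma$. So the
monotones of deterministic LOCC conversion of such states are the Schur concave functions of
the marginal. By the theorem of Vidal, Jonathan and Nielsen \cite{VJN}, the optimal fidelity
of approximate conversion is
$$
F_*(\sigma\to\rho)\doteq\sup\{F(\rho,\tau)\,|\,\tau\succ\sigma\}.
$$
We use this formula as a definition for arbitrary states.

\begin{theorem}\label{fid}
For every $m\in\N$,
$$
\max_{\F}\ \inf\left\{F_*(\sigma\to\rho)\,|\,\rho,\sigma\in\S(\H),\ \rho\succ_\F\sigma\right\}
=\cos^2\frac{\pi}{m+2},
$$
where the maximum is over all $m$-tests. It is attained by a test consisting of quantiles. The
value is the same if only commuting states of finite rank are allowed.
\end{theorem}

\begin{proof}
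Put $\phi=\pi/(m+2)$ and $z_j=\sin((j+1)\phi)$. This is the sine profile known from optimal
phase estimation \cite{BW}. We have $z_{-1}=z_{m+1}=0$ and, for $j=0,\ldots,m$,
\begin{equation}\label{sine}
z_j>0,\qquad z_{j-1}+z_{j+1}=2z_j\cos\phi,\qquad z_j^2-z_{j-1}z_{j+1}=\sin^2\phi .
\end{equation}

\emph{Construction of the test.} Let $w_j=z_j^2/\sum_{i=0}^mz_i^2$ and
$y_j=w_0+\ldots+w_{j-1}$. Take $\F=(Q_{y_1},\ldots,Q_{y_m})$. Let $\Gamma$ be the piecewise
linear function on $[0,1]$ with the nodes $\Gamma(y_j)=y_{j+1}$, $j=0,\ldots,m$, and
$\Gamma(1)=1$. If $\rho\succ_\F\sigma$, then $L_\sigma(k)\leq\Gamma(L_\rho(k))$ for all $k$ by
(\ref{quant}).

Let $\tau$ be the state diagonal in the eigenvectors of $\rho$ whose entries $t_k$ are defined
by $t_1+\ldots+t_k=\Gamma(L_\rho(k))$, $k\geq1$. Then $\tau\succ\sigma$. Each $t_k$ is at least
the integral of $\Gamma'$ over the interval $[L_\rho(k-1),L_\rho(k)]$, which has length $p_k$.
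The Cauchy--Schwarz inequality and (\ref{sine}) give
$$
\sqrt{F(\rho,\tau)}=\sum_k\sqrt{p_kt_k}\geq\int_0^1\sqrt{\Gamma'(y)}\,dy
=\sum_{j=0}^{m-1}\sqrt{w_jw_{j+1}}=\cos\phi .
$$

\emph{Optimality.} Let $\F$ be any $m$-test and $M>m$. Mark all the nonempty gaps, and let
$\rho=\omega_a$, $\sigma=\omega_b$ be the resulting accepted pair. For $j=0,\ldots,m$ put
$n_j=b_{k_{j+1}-1}$, where $b_0=0$, and $x_j=2^{n_j+1}$. By the construction,
$x_0<\ldots<x_m$, $c_a(n_j)=k_j$ and $c_b(n_j)=k_{j+1}-1$. So (\ref{p3}) gives
\begin{equation}\label{shift}
L_\rho(x_0)\leq\frac1M,\qquad L_\sigma(x_m)=1,\qquad
L_\sigma(x_j)\geq L_\rho(x_{j+1})-\frac2M\quad(j<m).
\end{equation}

Let $\tau\succ\sigma$. Denote by $u_j$ and $v_j$ the sums of the ordered eigenvalues of $\rho$
and $\tau$ with indices in $(x_j,x_{j+1}]$, where $j=0,\ldots,m$ and $x_{m+1}=+\infty$. By
(\ref{shift}), $v_m=0$ and
\begin{equation}\label{tails}
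\sum_{i\geq j}v_i\leq\sum_{i\geq j+1}u_i+\frac2M,\qquad j=0,\ldots,m-1 .
\end{equation}
By (\ref{sine}), the numbers $\mu_j=z_j/z_{j+1}$ satisfy
$$
0=\mu_{-1}<\mu_0<\ldots<\mu_{m-1}=2\cos\phi,\qquad
\mu_j^{-1}+\mu_{j-1}=2\cos\phi\quad(0\leq j<m).
$$
Multiplying (\ref{tails}) by $\mu_j-\mu_{j-1}$ and summing over $j$, we get
$\sum_{j<m}\mu_jv_j\leq\sum_{j\leq m}\mu_{j-1}u_j+4/M$. Therefore
$$
\sum_{j<m}\sqrt{u_jv_j}\leq\frac12\sum_{j<m}\left(\frac{u_j}{\mu_j}+\mu_jv_j\right)
\leq\cos\phi\sum_{j\leq m}u_j+\frac2M\leq\cos\phi+\frac2M .
$$
Now apply (\ref{horn}) and the Cauchy--Schwarz inequality to each group of indices. The
indices up to $x_0$ contribute at most $M^{-1/2}$. Hence
$$
\sqrt{F_*(\sigma\to\rho)}\leq\cos\phi+2/M+M^{-1/2},
$$
and it remains to let $M\to+\infty$.
\end{proof}

For example, one monotone can guarantee the fidelity $1/4$, two can guarantee $1/2$, and four
can guarantee $3/4$. The least number of monotones guaranteeing the fidelity $1-\gamma$ in all
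dimensions is asymptotic to $\pi/\sqrt\gamma$ as $\gamma\to0$.

\section{States with bounded rank or energy}

The states given by Ramsey's theorem have uncontrolled rank. Under a constraint the optimal
error can be much smaller than $1/(m+1)$, and both bounds need other arguments.

\subsection{Two lemmas}

The first lemma places the standard example of Dushnik and Miller \cite{DM} inside the
majorization order, with a prescribed defect.

\begin{lemma}\label{cube}
Let $0=x_0<x_1<\ldots<x_{m+2}$ be integers and $g_i=x_i-x_{i-1}$. Let $\eta>0$ and
$t_1,\ldots,t_{m+2}$ satisfy
\begin{equation}\label{slopes}
t_{m+2}=0,\quad\sum_it_ig_i=1,\quad
t_i-t_{i+1}\geq\eta\left(\frac1{g_i}+\frac1{g_{i+1}}\right)\quad(1\leq i\leq m+1).
\end{equation}
For a set $B\subset\{1,\ldots,m+1\}$ with the indicator $\chi$ (where $\chi_0=\chi_{m+2}=0$)
let $\omega^B$ be the operator diagonal in a fixed basis with the consecutive entries
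$$
t_i+\eta(\chi_{i-1}-\chi_i)/g_i\quad\textrm{repeated $g_i$ times},\qquad i=1,\ldots,m+2,
$$
followed by zeros. Then all the $\omega^B$ are states, and $D_m(\A)\geq\eta$ for any set $\A$
containing them.
\end{lemma}

\begin{proof}
By (\ref{slopes}) the entries are non-increasing, the last one is nonnegative, and their sum is
$1$. The function $L_{\omega^B}$ is linear between the points $x_i$, and
\begin{equation}\label{lower}
L_{\omega^B}(x_i)=L_{\omega^\emptyset}(x_i)-\eta\chi_i .
\end{equation}
For $i=1,\ldots,m+1$ let $\rho_i$ correspond to the set $\{i\}$ and $\sigma_i$ to its
complement. Then $\Delta(\rho_i,\sigma_i)=\eta$, while $\rho_i\succ\sigma_l$ for $i\neq l$.

Suppose that an $m$-test rejects all the $m+1$ pairs $(\rho_i,\sigma_i)$. Then one of its
functions $f$ rejects two of them, with indices $i\neq l$. This gives the contradiction
$$
f(\sigma_i)<f(\rho_i)\leq f(\sigma_l)<f(\rho_l)\leq f(\sigma_i).
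$$
\end{proof}

Our tests compare the graph of $L_\rho$ with parabolas. The use of curved probes to gain a
square root is borrowed from Dudley's approximation of convex bodies \cite{Dudley}. Given
$\delta>0$, put
$$
G_\rho(s)\doteq\sup_{i\in\{0\}\cup\N}\left(L_\rho(i)-\delta s^2i^2\right),\qquad s\geq0 .
$$
This function of $s$ is non-increasing and lower semicontinuous, takes values in $[0,1]$, and
vanishes for large $s$. For each $s$ the function $\rho\mapsto-G_\rho(s)$ is Schur concave.

\begin{lemma}\label{par}
Suppose that $L_\sigma(k)>L_\rho(k)+\delta$. Then there are $0<\alpha<\beta$ such that
$$
\beta-\alpha=\frac1k,\qquad\alpha\beta=\frac{p_{k+1}}{2\delta k},
$$
and
\begin{equation}\label{sep}
G_\rho(s)\leq L_\rho(k)+\delta-\delta k^2s^2<G_\sigma(s)\qquad\forall s\in[\alpha,\beta].
\end{equation}
\end{lemma}

\begin{proof}
The second inequality in (\ref{sep}) follows by taking $i=k$. Put $t=p_{k+1}$, which is
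positive since $L_\rho(k)<1$. By concavity, $L_\rho(i)\leq L_\rho(k)+t(i-k)$ for all $i$.
Maximizing over real $i$ we get, for $s>0$,
$$
G_\rho(s)\leq L_\rho(k)-tk+\frac{t^2}{4\delta s^2}
=L_\rho(k)-\delta k^2s^2+\delta\left(ks-\frac t{2\delta s}\right)^2 .
$$
Define $\alpha,\beta>0$ by the two equalities in the lemma. The expression in the brackets is
then $k(s-\alpha\beta/s)$. It increases from $-1$ to $1$ on $[\alpha,\beta]$.
\end{proof}

\subsection{The rank constraint}

Let $\S_d$ be the set of states of rank at most $d$.

\begin{theorem}\label{rank}
If $m\geq1$ and $d>m+2$, then
\begin{equation}\label{rank-}
D_m(\S_d)\geq\frac1{m+1}\tanh\frac{\ln(d/(m+2))}{2(m+1)} .
\end{equation}
This bound is asymptotically sharp: as $d/m\to+\infty$, uniformly in $m\geq1$,
\begin{equation}\label{rank=}
D_m(\S_d)=\frac{1+o(1)}{m+1}\,\tanh\frac{\ln(d/m)}{2(m+1)} .
\end{equation}
\end{theorem}

\begin{remark}
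Let $d/m\to+\infty$. The optimal error is asymptotic to $1/(m+1)$ if $m\ll\ln(d/m)$, and to
$\ln(d/m)/(2m^2)$ if $m\gg\ln(d/m)$. In both regimes $D(\K_m,\S_d)\to1$ by Example \ref{ex}.
\end{remark}

The upper bound is given by the following construction.

\begin{proposition}\label{test}
Let $n,r\in\N$ and $\theta>0$ satisfy
\begin{equation}\label{cond}
2d\coth(\theta/2)\leq n^2e^{r\theta}.
\end{equation}
Then there is a $(2n+r-1)$-test $\F$ such that
$\Delta(\rho,\sigma)\leq\frac1r\tanh\frac\theta2$ whenever $\rho\in\S_d$, $\sigma\in\S(\H)$ and
$\rho\succ_\F\sigma$.
\end{proposition}

\begin{proof}
Put
$$
\delta=\frac1r\tanh\frac\theta2,\qquad\lambda=\frac1{r\sinh\theta},\qquad
T=\frac1r+\lambda\theta\leq\frac2r .
$$
The convex function $\vartheta\mapsto\delta\coth(\vartheta/2)+\lambda\vartheta$ has zero
derivative at $\theta$. So
\begin{equation}\label{min}
\delta\coth(\vartheta/2)+\lambda\vartheta\geq T\qquad\forall\vartheta>0 .
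\end{equation}
Let $s_0=n/d$ and $s_1=s_0e^{r\theta}$. Condition (\ref{cond}) gives
$\delta ns_1\geq2/r\geq T$. Define $\Psi(s)=\lambda\ln(s_1/s)$ on $[s_0,s_1]$, and extend it
continuously to $[0,+\infty)$ by constants. Then $0\leq\Psi\leq\lambda r\theta=rT-1$.

The test consists of three groups of Schur concave functions of $\rho$:
\begin{enumerate}
\item[a)] $-L_\rho(i)$, \ $i=1,\ldots,n$;
\item[b)] $-G_\rho(i/d)$, \ $i=1,\ldots,n$;
\item[c)] $-R_j(\rho)$, \ $j=1,\ldots,r-1$, \ where
$R_j(\rho)=\min\{s\geq0\,|\,G_\rho(s)+\Psi(s)\leq jT\}$.
\end{enumerate}
The set in c) is a closed half-line, so the minimum exists.

Suppose that $\rho\in\S_d$, $\rho\succ_\F\sigma$ and $L_\sigma(k)>L_\rho(k)+\delta$ for some
$k$. Then $k>n$ by a), and $k<d$ since $L_\rho(k)<1$. The interval $[\alpha,\beta]$ from Lemma
\ref{par} has length greater than $1/d$. By (\ref{sep}) and b), it contains none of the points
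$i/d$, $i=1,\ldots,n$. Hence $\alpha>s_0$.

Consider the continuous function
$$
h(s)=L_\rho(k)+\delta-\delta k^2s^2+\Psi(s).
$$
Since $\beta-\alpha=1/k$, we have
$$
h(\alpha)-h(\beta)=\delta k(\alpha+\beta)+\Psi(\alpha)-\Psi(\beta).
$$
If $\beta>s_1$, this is at least $\delta ns_1\geq T$. If $\beta\leq s_1$, put
$\vartheta=\ln(\beta/\alpha)$. Then
$k(\alpha+\beta)=\frac{\beta+\alpha}{\beta-\alpha}=\coth\frac\vartheta2$ and
$\Psi(\alpha)-\Psi(\beta)=\lambda\vartheta$, so the difference is at least $T$ by (\ref{min}).

By (\ref{sep}), $h(\beta)\geq0$ and $h(\alpha)<1+\Psi(\alpha)\leq rT$. So the integer
$j=\lfloor h(\beta)/T\rfloor+1$ satisfies $h(\beta)<jT\leq h(\alpha)$ and $1\leq j\leq r-1$.
Choose $s\in[\alpha,\beta]$ with $h(s)=jT$. Then (\ref{sep}) gives
$$
G_\rho(s)+\Psi(s)\leq jT<G_\sigma(s)+\Psi(s),
$$
that is, $R_j(\rho)\leq s<R_j(\sigma)$. So group c) rejects the pair, a contradiction.
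\end{proof}

\begin{proof}[Proof of Theorem \ref{rank}]
Let $\theta=\frac1{m+1}\ln\frac d{m+2}$, $x_1=1$ and $x_{i+1}=\lceil e^\theta x_i\rceil$. Then
$$
x_{m+2}\leq\sum_{j=0}^{m+1}e^{j\theta}\leq(m+2)e^{(m+1)\theta}=d .
$$
Choose $\eta$ and $t_i$ so that (\ref{slopes}) holds with equalities. We have
$x_i/g_i\leq e^\theta/(e^\theta-1)$ and $x_i/g_{i+1}\leq1/(e^\theta-1)$. Summation by parts gives
$$
1=\sum_{i=1}^{m+1}x_i(t_i-t_{i+1})
=\eta\sum_{i=1}^{m+1}\left(\frac{x_i}{g_i}+\frac{x_i}{g_{i+1}}\right)
\leq\eta\,(m+1)\coth\frac\theta2 .
$$
So (\ref{rank-}) follows from Lemma \ref{cube}.

To prove (\ref{rank=}), let $\ell=\ln(d/m)$ be large and put
$A=\frac1{m+1}\tanh\frac\ell{2(m+1)}$. We use that $\tanh(cx)/\tanh x$ lies between $1$ and $c$
for $c,x>0$. Since $m+2\leq3m$, inequality (\ref{rank-}) gives
$D_m(\S_d)\geq(1-\ell^{-1}\ln3)A$.

If $m\leq\sqrt\ell$, then Theorem \ref{main} gives
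$D_m(\S_d)\leq1/(m+1)\leq A\coth(\sqrt\ell/4)$.

If $m>\sqrt\ell$, put
$$
n=\lceil m/\ell\rceil,\qquad r=m+1-2n,\qquad\theta=\frac{\ell+\ln(6\ell)}r .
$$
Then $r\leq m$ and $r/(m+1)\geq1-2/\ell-2/\sqrt\ell$. Also
$\coth(\theta/2)\leq1+2/\theta\leq3n$, whence
$$
2d\coth(\theta/2)/n^2\leq6d/n\leq6\ell d/m=e^{r\theta}.
$$
So Proposition \ref{test} gives an $m$-test whose error is at most
$$
\frac1r\tanh\frac\theta2\leq\left(\frac{m+1}r\right)^2\left(1+\frac{\ln(6\ell)}\ell\right)A .
$$
In all three estimates the factor at $A$ tends to $1$ as $\ell\to+\infty$, uniformly in $m$.
\end{proof}

\subsection{The energy constraint for a quantum oscillator}

Let $\hat N$ be the number operator of an oscillator, $E>0$, and
$\CE=\{\rho\in\S(\H)\,|\,\Tr\hat N\rho\leq E\}$. By Ky Fan's principle,
\begin{equation}\label{pass}
\sum_{i\geq1}(i-1)p_i=\sum_{k\geq1}(1-L_\rho(k))\leq\Tr\hat N\rho,
\end{equation}
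with equality for states diagonal in the Fock basis with non-increasing entries. In
particular, $1-L_\rho(k)\leq E/k$ and $p_{k+1}\leq2E/k^2$ for $\rho\in\CE$.

\begin{theorem}\label{energy}
If $m\geq\max\{2,3E\}$, then
$$
\frac{3E}{(m+2)^3}\leq D_m(\CE)\leq\frac{92E}{(m-1)^3},\qquad\textrm{while}\qquad
\frac E{9m}\leq D(\K_m,\CE)\leq\frac E{m+1}.
$$
\end{theorem}

\begin{proof}
\emph{The lower bound on $D_m$.} Apply Lemma \ref{cube} in the Fock basis with $x_i=i$ and
$$
\eta=\frac{3E}{(m+2)^3},\qquad t_1=1-\eta m(m+1),\qquad t_i=2\eta(m+2-i)\quad(i\geq2).
$$
Condition (\ref{slopes}) reduces to $\eta(m+1)(m+2)\leq1$, which holds since $m\geq3E$. By
(\ref{lower}) and the equality case of (\ref{pass}),
$$
\Tr\hat N\omega^B=\tfrac13\eta\,m(m+1)(m+2)+\eta|B|\leq\tfrac13\eta\,(m+2)^3=E .
$$

\emph{The upper bound on $D_m$.} Put $K=2(m-1)/9$ and $\delta=E/K^3\leq92E/(m-1)^3$. Consider
the test consisting of the functions
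$$
-L_\rho(i),\quad1\leq i\leq K,\qquad\textrm{and}\qquad
-G_\rho\!\left(\Bigl(\frac{2i}{7K}\Bigr)^{3}\right),\quad1\leq i\leq\lceil7K/2\rceil .
$$
There are at most $9K/2+1=m$ of them. Suppose that an accepted pair with $\rho\in\CE$ satisfies
$L_\sigma(k)>L_\rho(k)+\delta$. Then $k>K$. Also $\delta<1-L_\rho(k)\leq E/k$, so $k<K^3$.
Write the interval from Lemma \ref{par} as $[u^3,v^3]$. Then
$$
v^3-u^3=\frac1k>\frac1{K^3},\qquad
uv=\left(\frac{p_{k+1}}{2\delta k}\right)^{1/3}\leq\frac Kk<1 .
$$
If $v\geq2u$, then $v-u\geq v/2>1/(2K)$. If $v<2u$, then $u^2+uv+v^2\leq\frac72uv$, and so
$$
v-u=\frac{1}{k(u^2+uv+v^2)}\geq\frac2{7K}.
$$
In both cases $[u,v]$ contains the point $2i/(7K)$ with $i=\lceil7Ku/2\rceil$. Since $0<u<1$,
the corresponding function belongs to the test. By (\ref{sep}) it rejects the pair, a
contradiction.

\emph{The test $\K_m$.} If $\rho\succ_{\K_m}\sigma$, then
$\Delta(\rho,\sigma)\leq1-L_\rho(m+1)\leq E/(m+1)$. For the lower bound put $t=2E/(9m^2)$ and
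$p=1-(2m-1)t\geq t$. Take the states diagonal in the Fock basis with the entries
$$
\rho:\ (p,\underbrace{t,\ldots,t}_{m-1},\underbrace{t/2,\ldots,t/2}_{2m}),\qquad
\sigma:\ (p,\underbrace{t,\ldots,t}_{2m-1}).
$$
Their mean numbers of quanta do not exceed $t(3m)^2/2=E$, and their first $m$ eigenvalues
coincide. Finally, $L_\sigma(2m)-L_\rho(2m)=mt/2=E/(9m)$.
\end{proof}

\section{Tests on the set of probability distributions}

A Schur concave function of a probability distribution is a function of the spectrum of the
corresponding diagonal state. The trace distance between diagonal states is the total
variation distance. Each of our lower bounds on the error uses states diagonal in one basis,
and each of our tests depends only on the spectrum. Hence the proofs apply without changes in
the classical setting:
\begin{itemize}
\item Theorems \ref{main} and \ref{fid} hold for distributions on a countably infinite set,
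with the total variation distance and the fidelity $(\sum_i\sqrt{p_iq_i})^2$;
\item Theorem \ref{rank} holds for distributions with $d$ outcomes;
\item Theorem \ref{energy} holds for distributions on $\{0,1,2,\ldots\}$ with mean at most $E$.
\end{itemize}

\section{Concluding remarks}

The main theorem of \cite{Sh26} derives an estimate for all Schur concave functions from $m$
comparisons. We have found how far this scheme can be improved by changing the comparisons.
Without constraints, quantiles are optimal for both the defect and the fidelity (Theorems
\ref{main} and \ref{fid}). For states of rank at most $d$, the tests of Theorem \ref{main} and
Proposition \ref{test} together are asymptotically optimal as $d/m\to+\infty$. For an
oscillator with bounded energy and large $m$, the error of the $m$-partial majorization can be
reduced by a factor of order $m^2$, and by no more.

These are worst-case statements about all Schur concave functions at once. They do not
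supersede the state-dependent bounds of \cite{Sh26}, which can be much better for a fixed state
with rapidly decreasing spectrum. Nor do they restrict what can be said about one prescribed
function, such as the von Neumann entropy, since that function can be included in the test.

We have not determined the sharp constant in Theorem \ref{energy}, the dependence of
$D_m(\S_d,\varepsilon)$ on $\varepsilon$, or the analogue of Theorem \ref{fid} for bounded rank.

\begin{thebibliography}{99}

\bibitem{Sh26} M.E.~Shirokov, ``Partial majorization and Schur concave functions on the sets of
quantum and classical states'', arXiv:2604.13033.

\bibitem{Sh25} M.E.~Shirokov, ``Semicontinuity bounds for the von Neumann entropy and partial
majorization'', arXiv:2504.08098.

\bibitem{Gour} G.~Gour, ``Infinite number of conditions for local mixed-state manipulations'',
Phys. Rev. A \textbf{72}, 022323 (2005).

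\bibitem{DGKS} C.~Datta, R.~Ganardi, T.V.~Kondra, A.~Streltsov, ``Is there a finite complete set
of monotones in any quantum resource theory?'', arXiv:2212.02473.

\bibitem{HBG} P.~Hack, D.A.~Braun, S.~Gottwald, ``Majorization requires infinitely many second
laws'', arXiv:2207.11059.

\bibitem{HD} E.P.~Hanson, N.~Datta, ``Maximum and minimum entropy states yielding local
continuity bounds'', J. Math. Phys. \textbf{59}, 042204 (2018).

\bibitem{HOS} M.~Horodecki, J.~Oppenheim, C.~Sparaciari, ``Approximate majorization'',
arXiv:1706.05264.

\bibitem{VJN} G.~Vidal, D.~Jonathan, M.A.~Nielsen, ``Approximate transformations and robust
manipulation of bipartite pure state entanglement'', Phys. Rev. A \textbf{62}, 012304 (2000).

\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{Ramsey} F.P.~Ramsey, ``On a problem of formal logic'', Proc. London Math. Soc. (2)
\textbf{30}, 264--286 (1930).

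\bibitem{NPRV} J.~Ne\v{s}et\v{r}il, H.J.~Pr\"omel, V.~R\"odl, B.~Voigt, ``Canonizing ordering
theorems for Hales Jewett structures'', J. Combin. Theory A \textbf{40}, 394--408 (1985).

\bibitem{Nielsen} M.A.~Nielsen, ``Conditions for a class of entanglement transformations'',
Phys. Rev. Lett. \textbf{83}, 436 (1999).

\bibitem{BW} D.W.~Berry, H.M.~Wiseman, ``Optimal states and almost optimal adaptive
measurements for quantum interferometry'', Phys. Rev. Lett. \textbf{85}, 5098 (2000).

\bibitem{DM} B.~Dushnik, E.W.~Miller, ``Partially ordered sets'', Amer. J. Math. \textbf{63},
600--610 (1941).

\bibitem{Dudley} R.M.~Dudley, ``Metric entropy of some classes of sets with differentiable
boundaries'', J. Approx. Theory \textbf{10}, 227--236 (1974).

\end{thebibliography}

\end{document}
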